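# OPTIMAL RATES FOR CONDITIONAL DENSITIES DERIVED FROM ONE JOINT ESTIMATE

Claude

*Autonomous unpublished manuscript*

Consider a random sample from a density $f$ on $[0,1]^d$ that is bounded away from zero and infinity. If one of its conditional densities has smoothness $p$, that conditional density can be estimated uniformly at the rate $(\log n/n)^{p/(2p+d)}$, however rough $f$ is in other respects. We ask whether a single estimate of $f$ can give this guarantee for every choice of response and input variables. When $f$ itself has smoothness $\beta\in[0,p]$, the best guarantee is shown to be of order
$$(\log n/n)^{p/(2p+d)}+n^{-(1+\beta)/(2\beta+d+1/p)}.$$
Thus nothing need be lost when $d=2$, while for $d\ge3$ every joint estimate loses a power of $n$ precisely when $d(1+\beta)<p(d-2)+1$. A loss occurs even for two nested regression functions that follow parametric models. Under integrated loss there is no such obstruction. With $n$ further observations, separately obtained estimates can be replaced by the conditionals of one density at an additive cost $O(d/n)$.

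*AMS subject classifications.* Primary 62G07; secondary 62C20, 62G08.

*Key words and phrases.* Conditional density, compatibility, design adaptivity, generative model, tensor-product splines, minimax rates.

## 1. Discussion of results

Consider a random sample $\xi_1,\dots,\xi_n$ from an unknown positive density $f$ on $[0,1]^d$, where $d\ge2$. Put $V=\{1,\dots,d\}$. For $S\subset V$ and an integrable function $u$, let $u_S$ be the result of integrating out the variables $x_j$, $j\notin S$. We regard $u_S$ as a function on $[0,1]^d$ that depends only on $x_S$. A *pair* $q=(A,B)$ consists of disjoint subsets of $V$ with $A$ nonempty. It determines the conditional density $f_q=f_{A\cup B}/f_B$ of the response $x_A$ given the input $x_B$. The marginal densities and $f$ itself correspond to $B=\emptyset$.

One can estimate each $f_q$ separately, or estimate $f$ once and compute the $f_q$ from that estimate. Stone (1991) treated the separate approach for $d=2$ by means of logspline response models. He also considered a reviewer's proposal to fit a joint logspline model, and observed that it attains his rates only if the marginal density of the input is smooth as well. In the terminology he took from Fan, the joint estimate is inadmissible [see also Fan (1992)].

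The minimax theory of separate estimation is now well developed; see Efromovich (2007), Bertin, Lacour and Rivoirard (2016), Li, Neykov and Balakrishnan (2022) and Bilodeau, Foster and Roy (2023). Separate estimates, however, generally contradict one another. A joint estimate gives coherent answers whichever variables are later taken as inputs, and it is what a Bayesian predictive distribution or a generative model provides. It is therefore important to know whether the defect noticed by Stone belongs to one method or to every joint estimate. We determine exactly when it belongs to every joint estimate.

For $t>0$, let $\ell$ be the greatest integer less than $t$. Let $\|u\|_{(t)}$ be the sum of the supremum norms of the derivatives of $u$ of orders $0,\dots,\ell$ and the Hölder seminorms, with exponent $t-\ell$, of those of order $\ell$. Put $\|u\|_{(0)}=\|u\|_\infty$, the essential supremum of $|u|$. Fix $p>0$, $0\le\beta\le p$ and $M>1$, and define the classes of densities
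$$\mathscr F=\{f: M^{-1}\le f\le M,\ \|f\|_{(\beta)}\le M\},\qquad \mathscr F_q=\{f\in\mathscr F:\|f_q\|_{(p)}\le M\}.$$
Here $p$ is the smoothness of the conditional density of interest and $\beta$ is the auxiliary smoothness. When $\beta=0$, no auxiliary smoothness is assumed.

Let $r_n(\alpha)$ be the infimum of the numbers $r$ for which there is a positive density estimate $\hat f$, possibly randomized, such that
$$P_f\big(\|\hat f_q-f_q\|_\infty>r\big)\le\alpha\qquad\text{for every pair $q$ and every } f\in\mathscr F_q. \tag{1}$$
Thus each conditional density of $\hat f$ must be accurate whenever its own target is smooth. Throughout the treatment of (1), $n$ is sufficiently large and $1/n\le\alpha\le1/8$. Constants, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,p,\beta$ and $M$. Set
$$\gamma_1=\frac{p}{2p+d},\qquad \gamma_2=\frac{1+\beta}{2\beta+d+1/p},\qquad \rho=\Big(\frac{\log n}{n}\Big)^{\gamma_1}+\Big(\frac{\log(1/\alpha)}{n}\Big)^{\gamma_2}.$$
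Our main result, proved in Sections 2–4, is that
$$r_n(\alpha)\asymp\rho. \tag{2}$$

Separate estimates achieve the first term of $\rho$ (Lemma 3), so the second term is the price of coherence. It is harmless if $\gamma_2\ge\gamma_1$, that is, if
$$\beta\ \ge\ \frac{p(d-2)+1}{d}-1. \tag{3}$$
For $d=2$, condition (3) always holds, and a suitable joint estimate needs no auxiliary smoothness. When (3) fails, every joint estimate loses a power of $n$. In particular, if $\beta=0$ and $d\ge3$, this happens as soon as $p>(d-1)/(d-2)$, and the optimal rate for fixed $\alpha$ is then $n^{-p/(pd+1)}$. For $d=10$ and $p=5$, the exponent falls from $1/4$ to $5/51$.

Our estimate is always bounded away from zero and infinity. Taking $\alpha=1/n$ and $\alpha=1/8$ in (2) therefore shows that $\min(\gamma_1,\gamma_2)$ is also the optimal exponent for expected loss.

The loss arises from two nested sets of inputs, through the identity
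$$f(y|x)=\int f(y|x,z)f(z|x)\,dz.$$
Suppose that the effect of $z$ on $y$ vanishes linearly at $x=x_0$. A rough $f(z|x)$ can then reconcile a discrepancy of size $h^{1+\beta}$ between smooth specifications of $f(y|x)$ and $f(y|x,z)$, except within distance $h$ of $x_0$. There one of the two functions must have a spike, and the data cannot tell which. Separate estimates can both ignore the spike, since each is then right whenever its own assumption holds. A joint estimate has to put the spike somewhere.

This obstruction also affects regression functions, conditional distribution functions and quantile functions. Theorem 2 shows that, for $\beta=0$, coherent estimates of $E(Y|X)$ and $E(Y|X,Z)$ cannot both converge faster than $n^{-1/d}$. This is so even when the model for $Y$ given $X$ has one parameter and the model for $Y$ given $(X,Z)$ has none. On the other hand, if (1) is required only when $A\cup B=V$, the second term of $\rho$ disappears (end of Section 4).

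The answer is quite different for integrated loss. Suppose that estimates of the conditional densities and distribution functions are given, one for each target and otherwise essentially arbitrary. In Section 5 we use $n$ further observations to construct one density $\hat f$ such that, for every $f$ and every target,
$$E(\text{loss of the estimate computed from }\hat f)\le(\text{loss of the given estimate})+\frac{2+d\log3}{n+1}. \tag{4}$$
The loss is Kullback–Leibler divergence for densities and integrated squared error for distribution functions. No smoothness or boundedness of $f$ is needed.

We know of no earlier minimax result for problem (1). The nearest in spirit is that of Bickel and Ritov (2003), who ask for one rate-optimal estimate that is efficient for many functionals estimable at the rate $n^{-1/2}$. In (1) the targets are nonparametric, and each carries its own assumption. Compatibility of given conditional distributions was studied by Arnold and Press (1989), and the approximation of incompatible ones by a joint model recently by Wu, Zhou, Zhou and Lyu (2026). Liu and Wong (2026) give consistency results for arbitrary conditionals of a generative model.

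Several tools come from earlier work. Lemma 4 is a many-hypothesis form of the tests between convex sets of Le Cam (1973) and Birgé (1983). Lemma 6 uses the Gibbs sampler with incompatible conditionals of Heckerman, Chickering, Meek, Rounthwaite and Kadie (2000). For that sampler, Takabatake and Akaho (2021) bound a weighted sum of the losses of the $d$ conditionals of one variable given all the others; (4) bounds each loss and covers all pairs. The method behind (4) is not new. It is the defensive forecasting argument of Chernov and Vovk (2009), which rests on a lemma of Levin (1976).

The estimate attaining (2) depends on $p,\beta,M$ and $\alpha$, and we make no claim about its computational practicality. Also, (2) gives the best rate common to all pairs. It would be of interest to describe the attainable combinations of different rates for different pairs, and to treat the $L_s$ losses with $2<s<\infty$.

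## 2. Lower bounds

When $d\ge3$, put $k=d-2$ and write points as $(x,y,z)$, with $x\in[0,1]^k$ and $y,z\in[0,1]$. Let $x_0$ be the center of $[0,1]^k$. Put $m(x)=\int yf(y|x)\,dy$ and $m(x,z)=\int yf(y|x,z)\,dy$.

**THEOREM 1.** $r_n(\alpha)\gtrsim\rho$.

**THEOREM 2.** *Let $d\ge3$. There are a constant $c>0$ and an analytic conditional density $\theta(y|x,z)$, not depending on $n$, with the following property. Put $\delta_n=cn^{-(1+\beta)/(2\beta+d)}$. For any estimates satisfying*
$$\inf_z\hat m(x_0,z)\le\hat m(x_0)\le\sup_z\hat m(x_0,z),$$
*at least one of the following holds.*

(a) *For some $f\in\mathscr F$ with $f(y|x)=1+t(y-\frac12)$, $t$ a constant,*
$$P_f\big(|\hat m(x_0)-m(x_0)|\ge\delta_n\big)>\tfrac18.$$

(b) *For some $f\in\mathscr F$ with $f(y|x,z)=\theta(y|x,z)$,*
$$P_f\big(\sup_z|\hat m(x_0,z)-m(x_0,z)|\ge\delta_n\big)>\tfrac18.$$

The means of two distributions on $[0,1]$ differ by at most the uniform distance between their distribution functions, and by at most that between their quantile functions. Theorem 2 therefore applies also to estimates of these functions computed from one joint density.

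We use the Bretagnolle–Huber inequality [see Tsybakov (2009), Chapter 2]. If $K$ is the Kullback–Leibler divergence between densities $f$ and $f'$, then for every event $E$,
$$P_f(E)+P_{f'}(E^c)\ge\tfrac12e^{-nK}. \tag{5}$$
The event may involve independent randomization. Recall also that $K\le\int(f-f')^2/f'$.

Let $d\ge3$. Choose an infinitely differentiable function $b_0$ on $\mathbb R^k$ that equals one near the origin and vanishes outside the unit ball. Put $b_j(v)=[1-b_0(v)]v_j/|v|^2$ for $1\le j\le k$. These functions and all their derivatives are bounded, and
$$b_0(v)+\sum_{j=1}^kv_jb_j(v)=1. \tag{6}$$
The functions $\phi_j(z)=\sqrt2\cos((j+1)\pi z)$, $0\le j\le k$, are orthonormal and have integral zero.

Let $0<h\le1$. Let $\psi_1,\psi_2$ be functions on $[0,1]$ with integral zero such that $\|\psi_1\|_{(p)}\lesssim1$ and $\|h\psi_2\|_{(p)}\lesssim1$. Given $\kappa>0$, write $v=(x-x_0)/h$ and $\delta=\kappa^2h^{1+\beta}$, and define
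$$w(z|x)=1+\kappa h^\beta\sum_{j=0}^kb_j(v)\phi_j(z),$$
$$\theta(y|x,z)=1+\kappa\psi_1(y)\sum_{j=1}^k(x_j-x_{0j})\phi_j(z)+\kappa h[\psi_1(y)+\psi_2(y)]\phi_0(z),$$
$$f^{(1)}=[\theta(y|x,z)-\delta\psi_2(y)b_0(v)]\,w(z|x),\qquad f^{(2)}=\theta(y|x,z)\,w(z|x).$$

**LEMMA 1.** *If $\kappa$ is a sufficiently small constant, then $f^{(1)},f^{(2)}\in\mathscr F$ and*
$$f^{(1)}(y|x)=1+\delta\psi_1(y),\qquad f^{(2)}(y|x,z)=\theta(y|x,z).$$
*Both of these conditional densities have $\|\cdot\|_{(p)}\le M$. The divergence between $f^{(1)}$ and $f^{(2)}$ satisfies $K\lesssim\delta^2h^k\int\psi_2^2$.*

**PROOF.** As functions of $x$, the $h^\beta b_j(v)$ have bounded $\|\cdot\|_{(\beta)}$ norms. Since $\beta\le p$, it follows that $\|w-1\|_{(\beta)}$, $\|\theta-1\|_{(p)}$ and $\|\delta\psi_2b_0\|_{(\beta)}$ are $O(\kappa)$. This gives positivity and all the norm bounds. Integrating out $y$ from either $f^{(i)}$ leaves $w(z|x)$, and integrating out $z$ then leaves one. By orthonormality and (6),
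$$\int\theta w\,dz=1+\delta\psi_1\sum_{j=1}^kv_jb_j+\delta(\psi_1+\psi_2)b_0=1+\delta\psi_1+\delta\psi_2b_0.$$
This yields the formula for $f^{(1)}(y|x)$. Finally, $f^{(2)}-f^{(1)}=\delta\psi_2b_0w$ vanishes when $|x-x_0|>h$, which gives the bound on $K$. □

**PROOF OF THEOREM 1.** The first term of $\rho$ comes from the usual argument, applied to $q=(V,\emptyset)$. Put $H=(\log n/n)^{1/(2p+d)}$. Add to the uniform density a smooth bump with integral zero and height $\kappa H^p$, placed in one of $J\asymp H^{-d}$ disjoint cubes of side $H$. For small $\kappa$, these $J$ densities lie in $\mathscr F_q$ and are $\kappa H^p$ apart. The divergence of each sample law from the uniform one is $O(\kappa^2\log n)$, while $\log J\asymp\log n$. By Fano's inequality, every rule for identifying the cube has maximum error probability at least $\frac12$. Hence $r_n(\alpha)\gtrsim(\log n/n)^{\gamma_1}$. This suffices when $d=2$, because then $\gamma_2>\gamma_1$.

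Suppose that $d\ge3$. Choose a smooth $\psi$ supported in $[-\frac14,\frac14]$, with integral zero and $\psi(0)=1$. Apply Lemma 1 with
$$h=\Big(\frac{\log(1/\alpha)}n\Big)^{1/(2\beta+d+1/p)},\qquad\psi_1(y)=\psi(y-\tfrac14),\qquad\psi_2(y)=\psi\big(h^{-1/p}(y-\tfrac34)\big).$$
Then $\delta=\kappa^2(n^{-1}\log(1/\alpha))^{\gamma_2}$ and $nK\lesssim\kappa^4\log(1/\alpha)$. Take $\kappa$ so small that $nK\le\frac14\log(1/\alpha)$.

For a positive density $g$, put
$$e_1=\|g(y|x)-f^{(1)}(y|x)\|_\infty,\qquad e_2=\|g(y|x,z)-f^{(2)}(y|x,z)\|_\infty.$$
For almost every $x$,
$$\Big|1+\delta\psi_1(y)-\int\theta(y|x,z)g(z|x)\,dz\Big|\le e_1+e_2$$
for almost all $y$, and hence for all $y$ by continuity. Compare $y=\frac14$ with $y=\frac34$. Since $\psi_1+\psi_2=1$ at both points,
$$\theta(\tfrac14|x,z)-\theta(\tfrac34|x,z)=O(|x-x_0|).$$
Letting $x\to x_0$, we obtain $\delta\le2(e_1+e_2)$.

Now take $g=\hat f$. By (5),
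$$P_{f^{(1)}}(e_1\ge\delta/4)+P_{f^{(2)}}(e_2\ge\delta/4)\ge\tfrac12\alpha^{1/4}>2\alpha.$$
Thus (1) fails whenever $r<\delta/4$. □

**PROOF OF THEOREM 2.** Apply Lemma 1 with $\psi_1(y)=12(y-\frac12)$, $\psi_2=-\psi_1$ and $h=n^{-1/(2\beta+d)}$. Then $\theta$ is analytic and does not depend on $n$, and $nK\le\frac14\log8$ for small $\kappa$. Under $f^{(1)}$ we have $m(x_0)=\frac12+\delta$. Under $f^{(2)}$ we have $m(x_0,z)=\frac12$ for all $z$. The constraint on the estimates gives
$$|\hat m(x_0)-\tfrac12-\delta|+\sup_z|\hat m(x_0,z)-\tfrac12|\ge\delta.$$
The conclusion follows from (5), with $c=\kappa^2/2$. □

## 3. Separate estimation and screening

In this section we estimate each $f_q$ separately. We then discard pairs until the remaining estimates are nearly compatible in $L_2$.

Put $\varepsilon=(n^{-1}\log(1/\alpha))^{1/2}$ and $a=\min(p,1+\beta)$. Let $H=2^{-L_0}$ and $h=2^{-L}$ be the largest powers of two such that $H^p\le\rho$ and $h^a\le\rho$. Then $h\le H$, with equality if $p\le1+\beta$. By the definition of $\rho$,
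$$\varepsilon H^{-d/2}\le(\log n/n)^{1/2}H^{-d/2}\lesssim\rho \tag{7}$$
and
$$\varepsilon h^{-(d-2+1/p)/2}\lesssim\rho\qquad\text{if } p>1+\beta. \tag{8}$$
If $p>1+\beta$, we also have $h\gtrsim\rho$. Hence, in all cases,
$$\varepsilon h^{-(d-2)/2}\lesssim\rho\qquad\text{and}\qquad\varepsilon h^{-(d-1)/2}\lesssim\rho^{1/2}. \tag{9}$$

Let $\Pi_l^j$ be the orthogonal projection, acting in the variable $x_j$, onto the functions that are polynomials of degree at most $2p$ on each dyadic interval of length $2^{-l}$. Put $\Pi_l=\Pi_l^1\cdots\Pi_l^d$. If $\beta>0$, put $\Pi=\Pi_L$. If $\beta=0$, let $\Pi$ average over the dyadic cubes of side $h$. All these operators commute with $u\mapsto u_S$, are contractions in $L_2$ and are uniformly bounded in $L_\infty$. The $\Pi_l^j$ commute with one another, and $\Pi=\Pi\Pi_L$.

Two elementary facts will be used repeatedly. First, for a polynomial of bounded degree on a box, the supremum, mean and root mean square of its absolute value are comparable. In particular, if $u$ is such a polynomial on each member of a partition into boxes of volume at least $v$, then
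$$\|u\|_\infty\lesssim v^{-1/2}\|u\|_2. \tag{10}$$
Second, if $\|u\|_{(t)}\lesssim1$, Taylor's theorem gives a piecewise polynomial $u^{[l]}$ of degree less than $t$ on the dyadic cubes of side $2^{-l}$ such that $\|u-u^{[l]}\|_\infty\lesssim2^{-tl}$. For $t=0$ we take $u^{[l]}=0$.

**LEMMA 2.** *If $\|\theta\|_{(p)}\lesssim1$ and $\|u\|_{(\beta)}\lesssim1$, then $\|\Pi(\theta u)-\theta\,\Pi u\|_\infty\lesssim\rho$.*

**PROOF.** At a point $x$, the difference is the value at $x$ of $\Pi\{[\theta-\theta(x)]u\}$. This involves only the cube of side $h$ containing $x$. If $\beta=0$, the function in braces is $O(h^a)$ on that cube.

If $\beta>0$, let $T$ and $U$ be the Taylor polynomials at $x$ of $\theta-\theta(x)$ and $u$. On the cube $T=O(h)$, so
$$[\theta-\theta(x)]u=TU+O(h^p+h^{1+\beta}).$$
The polynomial $TU$ is reproduced by $\Pi$ and vanishes at $x$. □

**LEMMA 3.** *For each pair $q$ there is an estimate $\theta_q$, based on the first $\lfloor n/2\rfloor$ observations and taking countably many values in $\{u_q:u\in\mathscr F_q\}$, such that*
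$$P_f\big(\|\theta_q-f_q\|_\infty>C_0\rho\big)\le n^{-2},\qquad f\in\mathscr F_q,$$
*for a constant $C_0$.*

**PROOF.** Estimate the coefficients of $\Pi_{L_0}f$ in a piecewise Legendre orthonormal basis by sample means, and call the resulting function $\tilde f$. Each basis function is $O(H^{-d/2})$ and has variance at most $M$. By Bernstein's inequality and (7), with probability at least $1-n^{-2}$ all coefficient errors are $O((\log n/n)^{1/2})$. On this event, $\|\tilde f-\Pi_{L_0}f\|_\infty\lesssim\rho$.

From a countable $L_2$-dense subset of $\mathscr F_q$, choose the first $u$ that minimizes $\|\Pi_{L_0}u-\tilde f\|_\infty$ to within $\rho$, and put $\theta_q=u_q$. On the event above, $v=u-f$ satisfies $\|\Pi_{L_0}v\|_\infty\lesssim\rho$. With $w=u_q-f_q$, we have
$$wf_B=v_{A\cup B}-u_qv_B.$$
Replace $w$ and $u_q$ by $W=w^{[L_0]}$ and $T=u_q^{[L_0]}$, at a cost $O(\rho)$. Then multiply by $W$ and integrate over a dyadic cube $R$ of side $H$. Since $W$ and $WT$ have degree at most $2p$, we may replace $v$ by $\Pi_{L_0}v$ in the integrals. It follows that
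$$\int_RW^2f_B\lesssim\rho\int_R|W|.$$
Since $f_B\ge M^{-1}$, we get $\sup_R|W|\lesssim\rho$, and so $\|w\|_\infty\lesssim\rho$. □

This proof uses only (7). It therefore remains valid when $\rho$ is replaced by its first term, which justifies the claim about separate estimates in Section 1.

Let $\mathscr K_q$ be the closed convex hull in $L_2$ of the nonempty set
$$\{u\in\mathscr F_q:\|u_q-\theta_q\|_\infty\le C_0\rho\}.$$
Closed convex conditions pass to the hull. Hence $\mathscr K_q\subset\mathscr F$ and
$$\|u_{A\cup B}-\theta_qu_B\|_\infty\le MC_0\rho,\qquad u\in\mathscr K_q. \tag{11}$$

**LEMMA 4.** *Using the remaining observations, one can select a nonempty set $\mathscr E$ of pairs and densities $u^q\in\mathscr K_q$, $q\in\mathscr E$, with average $\bar u$, such that*
$$\|u^q-\bar u\|_2\lesssim\varepsilon,\qquad q\in\mathscr E, \tag{12}$$
*and $P_f(q\notin\mathscr E,\ f\in\mathscr K_q)\le\alpha/2$ for every pair $q$ and every $f\in\mathscr F$.*

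**PROOF.** Condition on the first half of the sample. Let $\nu$ be the number of pairs. For every nonempty set $\mathscr E$ of pairs, fix a minimizer of
$$\sum_{q\in\mathscr E}\|u^q-\bar u\|_2^2$$
over $u^q\in\mathscr K_q$ and $\bar u\in L_2$. A minimizer exists by weak compactness, and $\bar u$ is then the average of the $u^q$. Call the minimum $D^2$ and put $\phi^q=u^q-\bar u$. Then
$$\sum_q\phi^q=0,\qquad\sum_q\int u^q\phi^q=D^2,\qquad\int u\phi^q\ge\int u^q\phi^q\quad\text{for }u\in\mathscr K_q.$$
The inequality holds because $u^q$ is the point of $\mathscr K_q$ nearest to $\bar u$.

Start with all pairs in $\mathscr E$. If $D\le C_1\varepsilon$, stop. Otherwise, let $\hat P$ denote averaging over the second half of the sample. By the two identities above, some $q\in\mathscr E$ satisfies
$$\hat P\phi^q\le\int u^q\phi^q-D^2/\nu.$$
Delete the first such $q$ and repeat. Since $D=0$ when one pair remains, the procedure stops with (12) satisfied.

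If $f\in\mathscr K_q$ and $q$ is deleted from $\mathscr E$, then $\hat P\phi^q$ lies at least $D^2/\nu$ below its mean. We have $|\phi^q|\le M$, and the variance of $\phi^q(\xi_n)$ is at most $MD^2$. By Bernstein's inequality, this deviation has probability at most
$$\exp(-cnD^2)\le\alpha^{cC_1^2}$$
for a constant $c>0$. There are fewer than $2^\nu$ sets $\mathscr E$, and $\alpha\le\frac18$. The total probability is therefore at most $\alpha/2$ if $C_1$ is a large enough constant. □

## 4. Joint estimation

**THEOREM 3.** *There is a density estimate $\hat f$ with $\hat f\asymp1$ that satisfies (1) with $r\lesssim\rho$.*

The remaining argument is deterministic. From the densities in Lemma 4, we construct one density whose $q$th conditional is uniformly close to $\theta_q$ for every $q\in\mathscr E$.

Put $G^q=\Pi u^q$ and $G=\Pi\bar u$. These are densities with values in $[(2M)^{-1},2M]$. Indeed, $\Pi$ is an average when $\beta=0$, and $\|\Pi u-u\|_\infty\lesssim h^\beta$ on $\mathscr F$ when $\beta>0$. By (11), (12) and Lemma 2,
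$$\|G^q_{A\cup B}-\theta_qG^q_B\|_\infty\lesssim\rho,\qquad\|G^q-G\|_2\lesssim\varepsilon,\qquad q=(A,B)\in\mathscr E. \tag{13}$$

For bounded $u$, define the norm
$$N(u)=\max\Big\{\max_R H^{-d}\int_R|u|,\ \max_{\#S\le d-2}\big\|\,|u|_S\big\|_\infty\Big\},$$
where $R$ ranges over the dyadic cubes of side $H$. This norm is monotone in $|u|$, and $N(u)\le\|u\|_\infty$. Integrating out a variable increases neither of the two maxima, so $N(u_S)\le N(u)$ for every $S$.

Take $u=G^q-G$. The first maximum is at most $H^{-d/2}\|u\|_2$. For the second, note that $(u^2)_S$ is a nonnegative piecewise polynomial in at most $d-2$ variables, so that
$$(|u|_S)^2\le(u^2)_S\lesssim h^{-(d-2)}\|u\|_2^2.$$
By (7), (9) and (13),
$$N(G^q-G)\lesssim\rho,\qquad q\in\mathscr E. \tag{14}$$

This controls marginals in at most $d-2$ variables. Marginals in $d-1$ variables need a finer argument, which accounts for the term $1/p$ in $\gamma_2$. Say that $(A,B)$ *covers* $S$ if $S\subset A\cup B$ and $S\cap A\ne\emptyset$.

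**LEMMA 5.** *If $\#S=d-1$ and $q,q'\in\mathscr E$ both cover $S$, then $\|G^q_S-G^{q'}_S\|_\infty\lesssim\rho$.*

**PROOF.** Put $v=(u^q-u^{q'})_S$, so that $\|v\|_2\lesssim\varepsilon$, and put $W_l=\Pi_l-\Pi_{l-1}$. It suffices to bound the supremum norm of
$$\Pi_Lv=\Pi_{L_0}v+\sum_{L_0<l\le L}W_lv.$$
The first term is $O(\rho)$ by (7) and (10). The sum is empty unless $p>1+\beta$, which we now assume.

Write $q=(A,B)$ and choose $j\in S\cap A$. If $u\in\mathscr F_q$, then $u_S=(\theta u_B)_S$, where $\theta=u_q$ and $u_B$ does not involve $x_j$. Any uniform bound on $\|Tu\|_\infty$, with $T$ a continuous linear map from $L_2$ to $L_\infty$, extends from $\mathscr F_q$ to $\mathscr K_q$. The same remarks apply to $q'$.

If $d=2$, then $S=\{j\}$ and $\|u_S\|_{(p)}\lesssim1$. Hence $\|W_lv\|_\infty\lesssim2^{-pl}$, and the sum is $O(H^p)$.

Suppose that $d\ge3$. For integers $i\ge0$, put $U_i=\prod_{s\in S}(I-\Pi_i^s)$. We claim that
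$$\|W_lU_iv\|_\infty\lesssim2^{-pi-\beta l}+2^{-pl}. \tag{15}$$
By the preceding remarks, it is enough to prove this bound for $W_lU_i(\theta u_B)$. The factor $I-\Pi_i^j$ annihilates $\theta^{[i]}u_B$, so $\theta$ may be replaced by $\theta-\theta^{[i]}$. This settles the case $i\ge l$. If $i<l$, then
$$(\theta-\theta^{[i]})u_B=(\theta^{[l-1]}-\theta^{[i]})\,u_B^{[l-1]}+O(2^{-pi-\beta l}+2^{-pl}),$$
and $W_l$ annihilates the first term on the right. This proves (15).

Next, $W_l(I-U_i)v$ is a signed sum of a bounded number of terms, each containing a factor $\Pi_i^s$ with $s\in S$. Each term depends only on $x_S$, has $L_2$ norm $O(\varepsilon)$, and is piecewise polynomial on boxes of volume at least $2^{-i-(d-2)l}$. By (10),
$$\|W_l(I-U_i)v\|_\infty\lesssim\varepsilon\,2^{[i+(d-2)l]/2}. \tag{16}$$

For each $l$, choose $i=\lceil\{L+(1+\beta)(L-l)\}/p\rceil$. With $\lambda=d-2-(1+\beta)/p>0$, we have
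$$pi+\beta l\ge(1+\beta)L+(L-l),$$
$$i+(d-2)l\le1+(d-2+1/p)L-\lambda(L-l).$$
By (8), (15) and (16),
$$\|W_lv\|_\infty\lesssim\rho\,2^{-(L-l)}+2^{-pl}+\rho\,2^{-\lambda(L-l)/2}.$$
These bounds sum to $O(\rho)$ over $L_0<l\le L$. □

Call a pair $(A,B)$ *full* if $A\cup B=V$. Let $A^*$ be the union of the sets $A$ over the full pairs in $\mathscr E$, and put $B^*=V\setminus A^*$.

**LEMMA 6.** *There is a function $\Theta\asymp1$ such that $\Theta_{B^*}=1$, $N(G-\Theta G_{B^*})\lesssim\rho$, and*
$$\|\Theta/\Theta_B-\theta_q\|_\infty\lesssim\rho\qquad\text{for every full pair }q=(A,B)\in\mathscr E.$$

**PROOF.** If $\mathscr E$ contains no full pair, take $\Theta=1$. Otherwise, for each full $q=(A,B)\in\mathscr E$, define $T_qu=\theta_qu_B$. Then $N(T_qu)\lesssim N(u)$, and $N(T_qG-G)\lesssim\rho$ by (13) and (14). Let $T$ be the product of these operators in some order. By telescoping,
$$N(TG-G)\lesssim\rho.$$

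The operator $T$ describes one sweep of a Gibbs sampler, which leaves $w=x_{B^*}$ fixed and redraws every coordinate of $y=x_{A^*}$ at least once. Hence
$$(Tu)(y,w)=\int t(y,y',w)u(y',w)\,dy',$$
where $t$ is the product of the $\theta_q$ along the sweep, integrated over the intermediate draws. It follows that
$$\|t\|_{(p)}\lesssim1,\qquad t\ge c=M^{-2\nu},\qquad\int t\,dy=1.$$
Put $T_0u=Tu-cu_{B^*}$. Its kernel $t_0=t-c$ is nonnegative, and $\int t_0\,dy=1-c$.

The kernel $t_0^{(l)}$ of $T_0^l$ is an integral of a product of $l$ copies of $t_0$. Take a derivative of order less than $p$, followed if necessary by a Hölder difference quotient. This produces at most $l^{\lceil p\rceil}$ terms, in each of which at most $\lceil p\rceil$ factors are altered. Bound the altered factors and the outermost factor by constants, and integrate the others successively in their first arguments. The result is
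$$\|t_0^{(l)}\|_{(p)}\lesssim l^{\lceil p\rceil}(1-c)^l.$$
Thus $Q=\sum_{l\ge1}T_0^l$ has a kernel with bounded $\|\cdot\|_{(p)}$ norm. In particular, $|Qu|\lesssim|u|_{B^*}$ and $N(Qu)\lesssim N(u)$.

Set $\Theta=c(I+Q)1$. Then $\Theta\ge c$, $\|\Theta\|_{(p)}\lesssim1$ and $\Theta_{B^*}=c\sum_{l\ge0}(1-c)^l=1$. Apply $I+Q=(I-T_0)^{-1}$ to the identity
$$(I-T_0)G=cG_{B^*}+(G-TG).$$
Since $Q$ commutes with multiplication by functions of $w$, we obtain
$$G-\Theta G_{B^*}=(I+Q)(G-TG).$$
Hence $G^*=\Theta G_{B^*}$ satisfies $N(G-G^*)\lesssim\rho$.

Let $q=(A,B)\in\mathscr E$ be full. Then $N(G^*-T_qG^*)\lesssim\rho$. Since $B\supset B^*$,
$$G^*-T_qG^*=(\Theta/\Theta_B-\theta_q)\,G^*_B.$$
Now $G_B^*\gtrsim1$, so $|\Theta/\Theta_B-\theta_q|$ has mean $O(\rho)$ on each dyadic cube of side $H$. Also, $\Theta/\Theta_B-\theta_q$ has bounded $\|\cdot\|_{(p)}$ norm, and so is within $O(\rho)$ of a polynomial on each such cube. Its supremum norm is therefore $O(\rho)$. □

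We now correct the marginals in $d-1$ variables. Let $\mathscr S$ be the collection of sets $S\subset B^*$ such that $\#S=d-1$ and $S=A\cup B$ for some $(A,B)\in\mathscr E$. For each $S\in\mathscr S$, choose one such pair $q(S)$. Put
$$\Delta^S=(G^{q(S)}-G)_S,\qquad g=\Theta\Big(G_{B^*}+\sum_{S\in\mathscr S}\Delta^S\Big).$$

**LEMMA 7.** *The function $g$ is a density, $g\asymp1$, and $\|g_q-\theta_q\|_\infty\lesssim\rho$ for every $q\in\mathscr E$.*

**PROOF.** Each $\Delta^S$ has integral zero. By (9), (10) and (13),
$$\|\Delta^S\|_\infty\lesssim\varepsilon h^{-(d-1)/2}\lesssim\rho^{1/2}.$$
Since $\Theta_{B^*}=1$ and $\rho\to0$, the first two assertions follow. By (14) and Lemma 6,
$$N(g-G^q)\lesssim\rho,\qquad q\in\mathscr E. \tag{17}$$

Let $q=(A,B)\in\mathscr E$ and $S=A\cup B$. If $q$ is full, then $g_q=\Theta/\Theta_B$, and Lemma 6 applies. Otherwise it suffices, by (13) and the lower bound on $g$, to show that
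$$\|g_S-G^q_S\|_\infty\lesssim\rho. \tag{18}$$
When $\#S\le d-2$, this is contained in (17).

Suppose that $\#S=d-1$ and $S\subset B^*$. Then $S\in\mathscr S$ and
$$g_S=G^{q(S)}_S+\sum_{S'\in\mathscr S,\ S'\ne S}(G^{q(S')}-G)_{S\cap S'}.$$
Each $S\cap S'$ has $d-2$ elements, so the sum is $O(\rho)$ by (14). Lemma 5, applied to $q$ and $q(S)$, gives (18).

Suppose finally that $\#S=d-1$ and $S\not\subset B^*$. Then some full pair $q'=(A',B')\in\mathscr E$ covers $S$. By (13) and the case of full pairs,
$$g-G^{q'}=\theta_{q'}(g-G^{q'})_{B'}+O(\rho).$$
Consequently,
$$|g_S-G^{q'}_S|\lesssim|g-G^{q'}|_{B'\cap S}+\rho.$$
Since $\#(B'\cap S)\le d-2$, this is $O(\rho)$ by (17). Lemma 5, applied to $q$ and $q'$, gives (18). □

**PROOF OF THEOREM 3.** Take $\hat f=g$. It is determined by the $\theta_q$ and $\mathscr E$, which have countably many possible values, so it is measurable. Let $f\in\mathscr F_q$. By Lemmas 3 and 4, with probability at least $1-n^{-2}-\alpha/2\ge1-\alpha$ we have both $\|\theta_q-f_q\|_\infty\le C_0\rho$ and $q\in\mathscr E$. On this event, Lemma 7 gives $\|\hat f_q-f_q\|_\infty\lesssim\rho$. □

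Theorems 1 and 3 together establish (2).

Suppose that (1) is required only for full pairs. Replace $\rho$ by its first term, and start Lemma 4 with the full pairs. Use $u^q$ and $\bar u$ in place of $G^q$ and $G$, and keep only the first maximum in the definition of $N$. Then (13) and (14) follow from (7), (11) and (12), and the proof of Lemma 6 is unchanged. Thus $\Theta\bar u_{B^*}$ attains the rate $(\log n/n)^{\gamma_1}$ in every dimension, even when $\beta=0$.

## 5. Integrated loss

In this section $f$ is any density on $[0,1]^d$ and $n\ge1$. A *step function* is constant on the cells of a finite rectangular grid, whose boundaries we ignore. A *regular* function is a uniform limit of step functions. Continuous functions and tensor-product splines are regular.

We consider *candidates* $\theta$ of two kinds, each with a score $\ell$ and a loss $\mathscr L$. The first kind is a conditional density for a pair $q$, with $\log\theta$ regular. For it,
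$$\ell(\theta,x)=-\log\theta(x),\qquad\mathscr L(f,\theta)=\int f\log(f_q/\theta).$$
The second kind is a regular $[0,1]$-valued function $\theta(y|x_B)$, proposed for the conditional distribution function $F(y|x_B)$ of a coordinate $x_s$, $s\notin B$. For it,
$$\ell(\theta,x)=2\int_0^1[\operatorname{ind}(x_s\le y)-\theta(y|x_B)]^2\,dy,$$
$$\mathscr L(f,\theta)=2\int\!\!\int_0^1[\theta(y|x_B)-F(y|x_B)]^2\,dy\,f_B(x_B)\,dx_B.$$

Let $\theta_1,\dots,\theta_J$ be candidates, with scores $\ell_j$ and losses $\mathscr L_j$. For a positive density $g$, let $g[j]$ be the conditional density or distribution function of $g$ that corresponds to $\theta_j$.

**THEOREM 4.** *Let $\pi_1,\dots,\pi_J$ be positive numbers with sum at most one. There is a randomized positive density estimate $\hat f$ such that, for every density $f$,*
$$E_f\mathscr L_j(f,\hat f[j])\le\mathscr L_j(f,\theta_j)+\frac{1+\log(1/\pi_j)}{n+1},\qquad1\le j\le J.$$

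Following Chernov and Vovk (2009), put $e_j(g,x)=\exp\{\ell_j(g[j],x)-\ell_j(\theta_j,x)\}$.

**LEMMA 8.** *Let $0<\tau<1$. For any positive weights $w_1,\dots,w_J$ there is a step density $g\ge\tau$, depending measurably on the weights, such that for almost every $x$,*
$$\sum_jw_je_j(g,x)\le\frac{e^\tau}{1-\tau}\sum_jw_j.$$

**PROOF.** We first show that $\int g\,e_j(g,\cdot)\le1$. For a candidate of the first kind, this integral equals $\int g_B\theta_j=1$. For one of the second kind, fix $x_B$ and use Jensen's inequality to move the integral over $y$ outside the exponential. It remains to note that, if $Z$ is a Bernoulli variable with mean $\mu$, then by Hoeffding's lemma
$$E\exp\{2(Z-\mu)^2-2(Z-t)^2\}=e^{-2(t-\mu)^2}Ee^{4(t-\mu)(Z-\mu)}\le1.$$

If $g$ is a step density, then on each cell $\ell_j(g[j],\cdot)$ is either constant or a function of $x_s$ with Lipschitz constant 2. Also, $\ell_j(\theta_j,\cdot)$ is regular. We can therefore fix a grid so fine that $\log e_j(g,\cdot)$ oscillates by at most $\tau$ on each cell, for all $j$ and all positive step densities $g$ on the grid.

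Normalize the weights to have sum one. Let $\mathscr G$ be the compact convex set of step densities $g\ge\tau$ on the grid. Let $\bar e(g)$ be the step function obtained by averaging $\sum_jw_je_j(g,\cdot)$ over cells. The map sending $g$ to the $L_2$ projection of $g+\bar e(g)$ onto $\mathscr G$ is continuous. By Brouwer's theorem it has a fixed point $g$, and then
$$\int g'\bar e(g)\le\int g\,\bar e(g)\le1,\qquad g'\in\mathscr G.$$
Take $g'$ to be $\tau$ plus $1-\tau$ times the uniform density on one cell. This shows that $\bar e(g)\le1/(1-\tau)$ on that cell, and the oscillation bound gives the inequality of the lemma. The fixed points form a closed set jointly with the weights, so the lexicographically smallest one is a measurable choice. □

**PROOF OF THEOREM 4.** Choose $\tau$ so that $e^\tau/(1-\tau)\le e^{1/(n+1)}$. Let $\xi_{n+1}$ be an additional observation, used only in the analysis. Put $w_{j1}=\pi_j$. For $1\le i\le n+1$, let $g_i$ be the density given by Lemma 8 for the weights $w_{ji}$, and put $w_{j,i+1}=w_{ji}e_j(g_i,\xi_i)$.

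Almost surely $\sum_jw_{j,n+2}\le e$, and hence
$$\sum_{i=1}^{n+1}\log e_j(g_i,\xi_i)\le1+\log(1/\pi_j).$$
Since $g_i$ depends only on $\xi_1,\dots,\xi_{i-1}$,
$$E\mathscr L_j(f,g_i[j])=\mathscr L_j(f,\theta_j)+E\log e_j(g_i,\xi_i).$$
Let $\hat f$ be one of $g_1,\dots,g_{n+1}$, chosen uniformly at random. Averaging over $i$ completes the proof. □

There are at most $2\cdot3^d$ targets. Taking one candidate for each, with equal weights, gives (4).

Theorem 4 also yields adaptive rates, by the net argument of Yang and Barron (1999). Let $\mathscr C_1,\mathscr C_2,\dots$ be classes of conditional densities, each attached to some pair. Suppose that the logarithms of the members of $\mathscr C_l$ are continuous and have $\delta$-entropy $O(\delta^{-s_l})$ in the supremum norm, with a constant depending on $l$. For each $l\le n$, include as candidates the members of a net of radius $\delta=n^{-1/(2+s_l)}$, and divide the weight $2^{-l}$ equally among them.

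If $\|\log(f_q/\theta)\|_\infty\le\delta\le1$, then $\mathscr L(f,\theta)\le\delta^2$. Thus one estimate $\hat f$ has, for every $l$, risk $O(n^{-2/(2+s_l)})$ whenever the relevant conditional density belongs to $\mathscr C_l$. Nothing is assumed about the rest of $f$. For Hölder smoothness $(p_1,p_2)$ in two variables, $s_l=p_1^{-1}+p_2^{-1}$. This gives the rate in (14) of Stone (1991), with the loss averaged over the input, for both directions of conditioning at once.
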